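# The Exact Approximation Threshold of Supervised Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised matrix factorization (SMF) fits a low-rank model of the data and a classifier together. Lee, Lyu and Yao proved that a lifted gradient method converges exponentially to a global minimizer, provided the condition number is below 3 and the rank constraint is inactive. We determine what is possible without these two assumptions, measuring a solution by its excess loss over the rank-unconstrained minimum. For any fixed number of classes and any condition number $K>1$, the best polynomial-time approximation ratio is exactly $(1+\sqrt K)/2$, unless P = NP. For binary classification, one convex program and a simple rounding attain this ratio. The matching lower bound holds for the filter-based model with the binary logistic loss and one auxiliary feature. If the number of classes is unbounded, the threshold rises to $K$.

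## 1 Introduction

Matrix factorization compresses high-dimensional data into a few latent factors. The factors that reconstruct the data best may predict its labels poorly, so SMF minimizes the sum of a reconstruction loss and a classification loss [3, 4]. The resulting problem is nonconvex.

Lee, Lyu and Yao [1] lifted SMF to the minimization of a $\mu$-strongly convex, $L$-smooth function under a rank constraint. Their low-rank projected gradient descent (LPGD) converges exponentially to the global minimizer if $L/\mu<3$ and the convex problem already has a low-rank solution [1, Thms. 3.5 and C.2]. When the lifted matrix has no other constraint, the second assumption requires the data matrix to have low rank exactly. For other data, they bound the distance to a low-rank point up to an additive error. This leaves open how well SMF can be solved when its two objectives compete for the available rank.

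**Contributions.** We answer this question at every condition number $K=L/\mu$. One truncated SVD gives approximation ratio $K$, and we know of no better earlier guarantee at the prescribed rank.

- For binary SMF, we round a convex relaxation with ratio $(1+\sqrt K)/2$. For any fixed number of classes, we obtain this ratio plus $\varepsilon$ in polynomial time (Theorem 3.3).
- We prove that every smaller ratio is NP-hard for binary logistic SMF (Theorem 4.1). In particular, global optimization is NP-hard at condition number $1.01$.
- We show that the bound on the number of classes is necessary: without it, the ratio $K$ is optimal (Theorem 4.2).

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $P^+$ for the pseudoinverse. All projections are orthogonal, and $\Pi^\perp=I-\Pi$. For $K\ge1$ and $s\in[0,1]$, put
$$C=C(K)=\frac{1+\sqrt K}{2},\qquad \omega(s)=\frac{1-s}{1+(K-1)s}.$$

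### 1.2 Model setup

The data are labels $y_i\in\{0,\dots,\kappa\}$, features $x_i\in\mathbb R^p$ and auxiliary features $x_i'\in\mathbb R^q$, for $i\le n$. Let $X=[x_1,\dots,x_n]$. Filter-based SMF (SMF-W) seeks $X\approx WH$ with $W\in\mathbb R^{p\times r}$, where $1\le r<p$. It predicts $y_i$ from $\beta^TW^Tx_i+\gamma^Tx_i'$. In the lifted variables $A=W\beta$ and $B=WH$ of [1], the problem is
$$\min\ F(A,B,\gamma)=\mathcal L(A,\gamma)+\xi\|X-B\|^2\quad\text{s.t.}\quad \operatorname{rank}[A,B]\le r,\ \ \gamma\in\Gamma, \tag{1}$$
$$\mathcal L(A,\gamma)=\sum_{i=1}^n\ell(y_i,A^Tx_i+\gamma^Tx_i')+\lambda(\|A\|^2+\|\gamma\|^2).$$

Here $\Gamma\subseteq\mathbb R^{q\times\kappa}$ is closed and convex. The logistic loss is $\ell(y,a)=\log\sum_{c=0}^\kappa e^{a_c}-a_y$, with $a_0=0$. In feature-based SMF (SMF-H), the $i$th column of $A=\beta^TH$ replaces $A^Tx_i$, and $A,B$ are stacked vertically. After transposition it also has the form (1), with $n$ in place of $p$.

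The *excess loss* of a feasible point is $F-F_{\min}$, where $F_{\min}$ is the minimum without the rank constraint. Let OPT be the least excess loss. A *$c$-approximation* is a feasible point with excess loss at most $c\cdot\mathrm{OPT}$. This extends the usual relative error of low-rank approximation. The correctly specified case of [1] is $\mathrm{OPT}=0$, and there every $c$-approximation is exact.

The *profile loss* is
$$g(A)=\min_{\gamma\in\Gamma}\mathcal L(A,\gamma)-F_{\min}.$$
If $g$ is $\mu$-strongly convex and $L$-smooth, we call $K=L/\mu$ the *condition number*. We write $A^\star$ for the minimizer of $g$, so that $g(A^\star)=0$.

### 1.3 Related works

The sequel [2] to [1] analyzes the local landscape of SMF and block coordinate descent. For general convex losses, global guarantees typically assume a low-rank optimum of a convex problem [7] or enlarge the rank [5]. Under the Small-Set Expansion Hypothesis, [6] bounds the necessary enlargement in the sparse analogue. Weighted low-rank approximation is NP-hard [8], but it lacks the structure of (1), where all but $\kappa$ columns carry an unweighted squared loss.

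Several of our tools are known. The relaxation in Algorithm 1 is the matrix perspective relaxation [9]; see also [10]. Its rank reduction follows [11, 12]. The analysis of Algorithm 2 uses Jordan's principal angles, spectral slicing as in the Weyl–von Neumann theorem, and an energy increment as in [13]. The encoding of Smooth Label Cover by a subspace, and its decoding, come from [14, 15]. Sparse Gaussian measurements and averaging over scales appear in a different test in [16]. The new ingredients are the rounding bounds, the extremal instance, and a test that can be built from logistic losses without losing anything in the condition number.

## 2 Methods

### 2.1 Sketch of key idea

Divide $F$ by $\mu/2$, and put $G=(2\xi/\mu)XX^T$ and $d=p-r$. Let $\mathcal Q$ be the set of rank-$d$ projections of $\mathbb R^p$. The rank constraint says that $Q[A,B]=0$ for some $Q\in\mathcal Q$, and the best $B$ is then $(I-Q)X$. Hence
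$$\mathrm{OPT}=\min\{g(A)+\langle G,Q\rangle:\ Q\in\mathcal Q,\ QA=0\}, \tag{2}$$
where
$$\|A'-A\|^2\le g(A')-g(A)-\langle\nabla g(A),A'-A\rangle\le K\|A'-A\|^2. \tag{3}$$
We call $g(A)+\langle G,Q\rangle$ the *cost* of $(A,Q)$. To recover the factors, let $W$ be an orthonormal basis of $\ker Q$, and put $\beta=W^TA$ and $H=W^TX$.

The constant $C$ already appears for $p=2$ and $r=\kappa=1$. Take $g(x,z)=K(x-1)^2+cz^2$ and $G=\operatorname{diag}(0,K)$. If $c=K$, every choice of $Q$ has optimal cost $K$. If $c=1$, moving in the flat direction $z$ lowers the cost to $K/C$.

Our lower bound hides a flat direction among many steep ones. Our upper bound shows that missing such directions is the only loss an algorithm must incur. It rests on the inequality
$$1/C\le s+\omega(s)\le1\qquad(0\le s\le1). \tag{4}$$
The upper bound in (4) is immediate. The lower bound follows from $K-1=4C(C-1)$, which gives
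$$C(s+\omega(s))-1=\frac{(C-1)(2Cs-1)^2}{1+(K-1)s}.$$

### 2.2 Algorithms

For $\kappa=1$, write $a$ for $A$ and define
$$J(a,P)=g(a)-\|a\|^2+a^TP^+a+\langle G,I-P\rangle$$
on the set where $0\preceq P\preceq I$, $\operatorname{tr}P=r$ and $a\in\operatorname{ran}P$. This function is convex, because $g-\|\cdot\|^2$ is convex and $a^TP^+a=\sup_y(2\langle y,a\rangle-y^TPy)$. When $P$ is a projection, $J(a,P)$ is the cost of $(a,I-P)$. Therefore $J^\star:=\min J\le\mathrm{OPT}$.

**Algorithm 1 (binary SMF).**

1. Minimize $J$. Let $\mathcal F$ denote the span of the eigenvectors of $P$ with eigenvalues in $(0,1)$.
2. While $\dim\mathcal F\ge3$, choose orthonormal $u,u'\in\mathcal F$ orthogonal to $P^+a$. Order them so that $S=uu^T-u'u'^T$ has $\langle G,S\rangle\ge0$. Replace $P$ by $P+tS$ for the largest $t$ with $0\preceq P+tS\preceq I$.
3. If $\mathcal F=\{0\}$, return $(a,I-P)$. Otherwise, let $P_1$ project onto the eigenvalue-one space of $P$, and put $a_1=P_1a$. Find unit vectors $u,w\in\mathcal F$ and scalars $b,\theta$ with
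$$a=a_1+bu,\qquad P=P_1+\theta uu^T+(1-\theta)ww^T.$$
4. Let $s^\star$ minimize $g(a_1+su)$. Return the cheaper of $(a_1+s^\star u,\ I-P_1-uu^T)$ and $(a_1,\ I-P_1-ww^T)$.

For general $\kappa$, we use one LPGD step with a separate step size for each block. Given $A_0$, put
$$Y=A_0-\frac{\nabla g(A_0)}{2K},\qquad h=g(A_0)-\frac{\|\nabla g(A_0)\|^2}{4K},\qquad \Phi(Y)=\min_{Q'\in\mathcal Q}\langle G+KYY^T,Q'\rangle.$$
The minimizer $Q'$ projects onto $d$ bottom eigenvectors of $G+KYY^T$. Define $\mathrm{Step}(A_0)=((I-Q')Y,Q')$. By (3), $g(A')\le h+K\|A'-Y\|^2$ for all $A'$. Hence
$$h\ge0\quad\text{and}\quad \text{the cost of }\mathrm{Step}(A_0)\text{ is at most }h+\Phi(Y). \tag{5}$$

**Algorithm 2 (multi-class SMF).** The parameter $\eta$ is the reciprocal of a positive integer.

1. Compute $A^\star$ and $\Delta=\Phi(A^\star)$, and record $\mathrm{Step}(A^\star)$. If $\Delta=0$, return it. Otherwise rescale to $\Delta=1$, replacing $g(A)$ by $g(\sqrt\Delta A)/\Delta$ and $G$ by $G/\Delta$.
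2. For $1\le j\le\eta^{-4}$, let $E_j$ be the spectral projection of $G$ for $[(j-1)\eta^2,j\eta^2)$. Let $E_\infty$ be the one for $[\eta^{-2},\infty)$. Let $\mathcal B(M)$ be the span of the columns of all the matrices $E_jM$, including $j=\infty$.
3. Run $\mathrm{Search}(\mathcal B(A^\star),1)$ and return the cheapest recorded pair.

The routine $\mathrm{Search}(U,t)$ visits each $A_0$ in an $\eta$-net of $\{A:\operatorname{ran}A\subseteq U,\ \|A-A^\star\|\le1\}$. It records $\mathrm{Step}(A_0)$. If $t<\eta^{-2}$, it also calls $\mathrm{Search}(U+\mathcal B(\nabla g(A_0)),t+1)$.

## 3 Global approximation guarantee

**Assumption 3.1** (Bounded curvature). The profile loss is $\mu$-strongly convex and $L$-smooth, for given $0<\mu\le L$.

**Remark 3.2** (Logistic classifier). Minimizing over $\gamma$ preserves both the joint convexity of $\mathcal L-\frac\mu2\|A\|^2$ and the concavity in $A$ of $\mathcal L-\frac L2\|A\|^2$. So the assumption holds whenever $F$ is $\mu$-strongly convex and $L$-smooth. For the logistic loss with $\lambda>0$, it always holds with $\mu=2\lambda$. One may take $L=2\lambda+\|X\|_2^2/2$ for SMF-W and $L=2\lambda+1/2$ for SMF-H.

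**Theorem 3.3** (Approximation of SMF). *Under Assumption 3.1, the following hold for SMF-W and SMF-H, for every rank $r$ and every $\xi>0$.*

*(i) If $\kappa=1$, the output of Algorithm 1 has cost at most $C(K)J^\star$. In particular, it is a $C(K)$-approximation.*

*(ii) Let $\varepsilon\in(0,1)$ and $1/\eta=\lceil K^2(11K+\kappa+2)/\varepsilon\rceil$. Algorithm 2 returns a $(C(K)+\varepsilon)$-approximation after $\exp(\operatorname{poly}(\kappa K/\varepsilon))$ calls to* Step.

*(iii) For every $\kappa$, $\mathrm{Step}(A^\star)$ is a $K$-approximation.*

Part (iii) is the elementary baseline. In the regime $K<3$ of [1], the ratio $C(K)$ is below $1.37$. The number of calls in (ii) does not depend on $n$, $p$ or $r$. The proof is in Appendix A.

As in [1], the algorithms are stated in exact arithmetic. In finite precision, Algorithm 2 builds its subspaces from a rational approximate eigendecomposition and the computed gradients. The algebraic identities in its proof then remain exact, and the inequalities acquire only rounding errors. This adds $2^{-b}$ to the excess loss, with running time polynomial in $b$.

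## 4 Computational lower bound

**Theorem 4.1** (Sharpness). *Fix $K>1$ and $1\le c<C(K)$. Consider binary logistic SMF-W with rational data, $q=1$ and $\lambda=\xi=1$, on instances satisfying Assumption 3.1 with $\mu=2$ and $L=2K$. Finding a $c$-approximation is NP-hard in each of the following settings:*

*(i) $\Gamma=\mathbb R$, so that the rank constraint is the only constraint;*

*(ii) $\Gamma=\{1\}$, with $2I\preceq\nabla^2_{(A,B)}F\preceq2KI$ everywhere.*

Together, Theorems 3.3 and 4.1 identify the threshold as $C(K)$. For $K<3$, the objective in (ii) satisfies the curvature hypothesis of [1, Thm. C.2]. So unless P = NP, the assumption of a low-rank stationary point cannot be removed from its global convergence statement, even by changing the algorithm.

**Theorem 4.2** (Many classes). *Fix $K>1$. Consider logistic SMF-W with $q=\kappa$, $\Gamma=\{I_\kappa\}$, $\lambda=\xi=1$ and $2I\preceq\nabla^2_{(A,B)}F\preceq2KI$.*

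*(i) For every fixed $\kappa$, finding a $c$-approximation is NP-hard for $1\le c<C(K)$.*

*(ii) If $\kappa$ is part of the input, finding a $c$-approximation is NP-hard for $1\le c<K$.*

The proofs, in Appendix B, face two difficulties. First, a logistic loss is a sum of convex functions of one linear form each, so the flat direction must be hidden using only such sums. Second, the curvatures of the summands add, and any slack in their total would spoil the constant. We use two families of summands, one of which loses its curvature as the other gains it. Averaging over many scales makes their overlap negligible.

## 5 Conclusion and Limitations

With a fixed number of classes, the approximation threshold of SMF is $(1+\sqrt K)/2$. No restriction such as $K<3$ is needed to attain it, and no restriction $K\le1+\varepsilon$ makes exact optimization tractable.

Our lower bounds concern the excess loss of SMF-W. They use auxiliary features and a rank that grows with the input. They are stated in terms of true curvature bounds, as in [1, Thm. C.2]. The explicit formula for $L$ in [1, Sec. 3] adds the worst-case curvatures of all samples, and it is much larger on our instances. We do not determine the threshold in terms of that formula, for $q=0$, or for SMF-H alone. Our algorithms allow convex constraints on $\gamma$ but not on $[A,B]$.

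## References

[1] J. Lee, H. Lyu, W. Yao. Exponentially convergent algorithms for supervised matrix factorization. NeurIPS 2023. arXiv:2311.11182.

[2] J. Lee, H. Lyu, W. Yao. Supervised matrix factorization: local landscape analysis and applications. ICML 2024.

[3] J. Mairal, F. Bach, J. Ponce, G. Sapiro, A. Zisserman. Supervised dictionary learning. NeurIPS 2008.

[4] A. Ritchie, L. Balzano, D. Kessler, C. Sripada, C. Scott. Supervised PCA: a multiobjective approach. arXiv:2011.05309.

[5] K. Axiotis, M. Sviridenko. Local search algorithms for rank-constrained convex optimization. arXiv:2101.06262.

[6] H. Lin, V. Mirrokni, D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.

[7] A. McRae, R. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

[8] N. Gillis, F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. SIAM J. Matrix Anal. Appl., 2011.

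[9] D. Bertsimas, R. Cory-Wright, J. Pauphilet. A new perspective on low-rank optimization. arXiv:2105.05947.

[10] C. Grussler, A. Rantzer, P. Giselsson. Low-rank optimization with convex constraints. arXiv:1606.01793.

[11] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res., 1998.

[12] Y. Li, W. Xie. On the partial convexification for low-rank spectral optimization: rank bounds and algorithms. arXiv:2305.07638.

[13] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.

[14] V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. SODA 2012.

[15] J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. FOCS 2015. arXiv:1412.4413.

[16] V. Bhattiprolu. Inapproximability of $\ell_1\to\ell_2$ subspace distortion. arXiv:2611.22531.

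## A Proof of Theorem 3.3

### A.1 Binary classification

**Proof of (i).** In line 2 of Algorithm 1, put $y=P^+a$. Then $(P+tS)y=a$, so $a^T(P+tS)^+a=\langle y,a\rangle$ does not depend on $t$. Each iteration therefore keeps the pair feasible, does not increase $J$, and reduces $\dim\mathcal F$. Since $\operatorname{tr}P$ is an integer, the loop ends with $\dim\mathcal F\in\{0,2\}$. In the first case the output has cost $J^\star$.

In the second case, $P_2=P-P_1$ has rank two and trace one, and $P_1$ has rank $r-1$. Write $a-a_1=bu$ with a unit vector $u\in\mathcal F$. Put $\theta=1/(u^TP_2^+u)\in(0,1)$. Then $P_2-\theta uu^T$ is positive semidefinite of rank one and trace $1-\theta$, which gives the decomposition in line 3. With $Q_u=I-P_1-uu^T$ and $Q_w=I-P_1-ww^T$,
$$J^\star=g(a)+\frac{1-\theta}{\theta}b^2+\theta\langle G,Q_u\rangle+(1-\theta)\langle G,Q_w\rangle.$$

Let $m=g(a_1+s^\star u)\ge0$ and $\varphi(s)=g(a_1+su)-m$. The function $\varphi$ is nonnegative and $2K$-smooth, so $(\varphi')^2\le4K\varphi$. By smoothness and Cauchy–Schwarz,
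$$\varphi(0)\le\left(\sqrt{\varphi(b)}+\sqrt K|b|\right)^2\le\frac1{\omega(\theta)}\left(\varphi(b)+\frac{1-\theta}\theta b^2\right).$$

The two candidates have costs $c_1=m+\langle G,Q_u\rangle$ and $c_2=m+\varphi(0)+\langle G,Q_w\rangle$. Using both sides of (4),
$$\begin{aligned}J^\star&\ge m+\omega(\theta)\varphi(0)+\theta\langle G,Q_u\rangle+(1-\theta)\langle G,Q_w\rangle\\&\ge\theta c_1+\omega(\theta)c_2\ \ge\ \min(c_1,c_2)/C.\qquad\square\end{aligned}$$

### A.2 Multi-class classification

**Proof of (iii).** If $QA=0$, then $\|QA^\star\|^2\le\|A-A^\star\|^2\le g(A)$. Together with (5), where $h=0$ for $A_0=A^\star$, this gives
$$\mathrm{OPT}\le\text{cost of }\mathrm{Step}(A^\star)\le\Phi(A^\star)\le K\cdot\mathrm{OPT}.\qquad\square \tag{6}$$

**Lemma A.1** (Rounding along principal angles). *Let $Q\in\mathcal Q$, let $\Pi$ be a projection, and put $\widetilde Q=\Pi Q\Pi+\Pi^\perp Q\Pi^\perp$. If $\Pi Y=Y$ and $QM=QY$, then*
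$$\Phi(Y)\le C\left(K\|\Pi M\|^2+\|\Pi^\perp M\|^2+\langle G,\widetilde Q\rangle\right).$$

**Proof.** Choose an orthonormal basis $v_1,\dots,v_d$ of $\operatorname{ran}Q$ that diagonalizes $Q\Pi Q$. Put $s_j=\|\Pi^\perp v_j\|^2$ and write
$$v_j=\sqrt{1-s_j}\,u_j+\sqrt{s_j}\,w_j,\qquad u_j\in\operatorname{ran}\Pi,\quad w_j\in\ker\Pi.$$
A vector whose coefficient vanishes is taken to be zero. The nonzero vectors among the $u_j$ and $w_j$ are orthonormal.

For each $j$, select $u_j$ with probability $\pi_j=\omega(s_j)/(s_j+\omega(s_j))$, and select $w_j$ otherwise. A zero vector is never selected, so the projection $Q'$ onto the selected vectors lies in $\mathcal Q$. By (4),
$$\pi_j\le C\omega(s_j)\le C(1-s_j),\qquad 1-\pi_j\le Cs_j.$$
Hence $\mathbb EQ'\preceq C\widetilde Q$.

Since $v_j^TM=v_j^TY=\sqrt{1-s_j}\,u_j^TY$, Cauchy–Schwarz gives
$$(1-s_j)\|u_j^TY\|^2\le\left(\frac{1-s_j}K+s_j\right)\left(K\|u_j^TM\|^2+\|w_j^TM\|^2\right).$$
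Equivalently, $K\omega(s_j)\|u_j^TY\|^2\le K\|u_j^TM\|^2+\|w_j^TM\|^2$. Summing over $j$,
$$K\,\mathbb E\|Q'Y\|^2=K\sum_j\pi_j\|u_j^TY\|^2\le C\left(K\|\Pi M\|^2+\|\Pi^\perp M\|^2\right).$$
The lemma follows from $\Phi(Y)\le\langle G,\mathbb EQ'\rangle+K\,\mathbb E\|Q'Y\|^2$. $\square$

**Proof of (ii).** Every subspace in the search has dimension at most $2\kappa\eta^{-6}$, and the depth is $\eta^{-2}$. This gives the bound on the number of calls.

By (6), we may assume $\Delta=1$, so that $1/K\le\mathrm{OPT}\le1$. Fix an optimal pair $(A,Q)$. Each of $g(A)$, $\langle G,Q\rangle$ and $\|A-A^\star\|$ is at most 1.

**Step 1: Small eigenvalues.** Let $E$ be the spectral projection of $G$ for $[0,\eta)$. It is a sum of some of the $E_j$. Let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of $G$. If $\operatorname{rank}E\ge d+\kappa$, interlacing gives
$$\Phi(A^\star)\le\sum_{j\le d}\nu_{j+\kappa}\le\sum_{j\le d}\nu_j+\kappa\eta\le\mathrm{OPT}+\kappa\eta,$$
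so $\mathrm{Step}(A^\star)$ suffices. We may therefore assume $\operatorname{rank}E<d+\kappa$. Then
$$\langle I-E,Q\rangle\le1/\eta,\qquad\langle E,I-Q\rangle=\operatorname{rank}E-d+\langle I-E,Q\rangle\le\kappa+1/\eta. \tag{7}$$

**Step 2: A good branch of the search.** Put $U_1=\mathcal B(A^\star)$, and let $P_t$ project onto $U_t$. Since $P_tA^\star=A^\star$, the net for $U_t$ contains a point $A_t$ with $\|A_t-P_tA\|\le\eta$. Put $U_{t+1}=U_t+\mathcal B(\nabla g(A_t))$.

By orthogonality, $\sum_t\|(P_{t+1}-P_t)A\|^2\le\|A-A^\star\|^2\le1$. So $\|(P_{t+1}-P_t)A\|\le\eta$ for some $t\le\eta^{-2}$. Fix this $t$, put $P=P_{t+1}$, and let $Y,h$ be the quantities in $\mathrm{Step}(A_t)$.

Then $\|PA-A_t\|\le2\eta$. The projection $P$ commutes with every $E_j$, and it fixes $A_t$, $\nabla g(A_t)$ and $Y$. By (3),
$$\begin{aligned}g(A)&\ge g(A_t)+\langle\nabla g(A_t),PA-A_t\rangle+\|P^\perp A\|^2\\&\ge h+K\|PA-Y\|^2+\|P^\perp A\|^2-4K\eta^2.\end{aligned} \tag{8}$$

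**Step 3: Large eigenvalues.** Put $\Pi=P+E_\infty P^\perp$ and $D=E_\infty P^\perp A$. We have $\|D\|\le\|A-A^\star\|\le1$ and $\|QE_\infty\|^2=\langle E_\infty,Q\rangle\le\eta^2$. Hence $\|QD\|\le\eta$.

Define a norm by $N(M)^2=K\|\Pi M\|^2+\|\Pi^\perp M\|^2$. Since $\Pi(A-D)=PA$, inequality (8) gives
$$N(Y-A+D)^2\le g(A)-h+4K\eta^2\le(1+2\sqrt K\eta)^2.$$
Let $M=Y-A+D-QD$, so that $QM=QY$. Since $N(QD)\le\sqrt K\eta$, the triangle inequality gives
$$N(M)^2\le g(A)-h+11K\eta. \tag{9}$$

**Step 4: The reconstruction term.** Write
$$G=\widehat G+G',\qquad\widehat G=\sum_{j<\infty}(j-1)\eta^2E_j+GE_\infty.$$
Then $0\preceq G'\preceq\eta^2I$, and $G'$ commutes with $E$. The projection $\Pi$ commutes with both $\widehat G$ and $E$. So $Q$ and $\widetilde Q$ have the same inner product with $\widehat G$, and also with $I-E$. Using $\widetilde Q\preceq I$ and (7),
$$\langle G,\widetilde Q-Q\rangle\le\langle G'E,I-Q\rangle+\langle G'(I-E),\widetilde Q\rangle\le(\kappa+2)\eta. \tag{10}$$

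Combine (5), Lemma A.1, (9) and (10). Since $h\ge0$ and $C\ge1$, the cost of $\mathrm{Step}(A_t)$ is at most
$$C\left(\mathrm{OPT}+(11K+\kappa+2)\eta\right)\le(C+\varepsilon)\,\mathrm{OPT}.\qquad\square$$

## B Proof of Theorems 4.1 and 4.2

For $b\ge1$, define $\rho_b$ by $\rho_b''(t)=2e^{-t^2/(2b)}$ and $\rho_b(0)=\rho_b'(0)=0$. A *ridge sum* is a finite sum
$$\sum_i w_i\,\varrho_i(\langle f_i,z\rangle+t_i),$$
where $w_i\ge0$, $f_i$ and $t_i$ are rational. Each $\varrho_i(t)$ is one of $t^2$, $\rho_b(t)$ and $t^2-\rho_b(t)$, with $b$ from a fixed finite set of integers. These functions are even and nonnegative. Their second derivatives take values in $[0,2]$, are 2-Lipschitz, and have total variation at most 4.

*Polynomial size* means that the number of terms, and the magnitudes and bit lengths of all coefficients, are polynomially bounded.

### B.1 A test with bounded curvature

**Lemma B.1.** *For every $\varepsilon>0$ there are $\tau,T>0$ with the following property. For every $k$, there is an even ridge sum $\Psi$ on $\mathbb R^k$ with $\Psi(0)=0$ such that:*

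*(a) $\nabla^2\Psi\preceq2I$ everywhere;*

*(b) $\Psi(e_i)\le\varepsilon$ for every standard basis vector $e_i$;*

*(c) $\Psi(z)\ge(1-\varepsilon)\|z\|^2$ whenever $\|z\|_\infty\le\tau$ or $\|z\|\ge T$.*

**Proof.** We may assume that $1/\varepsilon\ge4$ is an integer, and prove the statement with $8\varepsilon$ in place of $\varepsilon$. Put
$$\bar b=\varepsilon^{-1/\varepsilon},\qquad\delta=\varepsilon^2/\bar b,\qquad\tau=\sqrt{\varepsilon\delta},\qquad T=2\sqrt{\bar b}/\varepsilon.$$

**Step 1: One scale.** Let $\zeta\sim N(0,I_k)$ and $\phi_b(s)=\mathbb E\rho_b(\sqrt s\,\zeta_1)$. Then $\phi_b'(s)=\frac12\mathbb E\rho_b''(\sqrt s\,\zeta_1)=(1+s/b)^{-1/2}$. In particular,
$$0\le\phi_b(s)\le\min(s,2\sqrt{bs}),\qquad|\phi_b''|\le1/(2b).$$

Let $D$ be a positive diagonal matrix, independent of $\zeta$, with $D_{ii}^2=\varepsilon+(1-\varepsilon)\chi_i/\delta$. Here the $\chi_i$ are independent Bernoulli($\delta$) variables. Thus $\mathbb ED^2=I$ and $\varepsilon I\preceq D^2\preceq I/\delta$. For $1/\varepsilon\le b\le\bar b$, and with $s=\|z\|^2$, define
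$$\begin{aligned}\Psi_b(z)&=\mathbb E\left[\langle\zeta,z\rangle^2-\rho_b(\langle\zeta,z\rangle)\right]+\mathbb E\rho_b(\langle D\zeta,z\rangle)\\&=s-\phi_b(s)+\mathbb E\phi_b(\|Dz\|^2).\end{aligned}$$

We record three estimates.

- At a basis vector, $\Psi_b(e_i)\le1/(4b)+\varepsilon+2\sqrt{b\delta}\le4\varepsilon$.
- If $\|z\|\ge T$, then $s-\Psi_b(z)\le2\sqrt{bs}\le\varepsilon s$.
- If $\|z\|_\infty\le\tau$, then $\|Dz\|^2$ has mean $s$ and variance at most $\tau^2s/\delta=\varepsilon s$. Taylor's theorem again gives $s-\Psi_b(z)\le\varepsilon s$.

**Step 2: Averaging over scales.** Put $u=s/b$. The Hessian of $z\mapsto\phi_b(\|z\|^2)$ has eigenvalues $2(1+u)^{-3/2}$ and $2(1+u)^{-1/2}$. Since $\|Dz\|^2\ge\varepsilon s$ and $\mathbb ED^2=I$, we obtain $\nabla^2\Psi_b\preceq2(1+\psi(u))I$, where
$$\psi(u)=(1+\varepsilon u)^{-1/2}-(1+u)^{-3/2}\le\min\{3u/2,\ 1,\ (\varepsilon u)^{-1/2}\}.$$

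Let $\overline\Psi$ be the average of $\Psi_b$ over $b=\varepsilon^{-j}$, $1\le j\le1/\varepsilon$. For fixed $z$, the values of $u$ form a geometric progression with ratio $\varepsilon$. Those with $u\le1$ contribute at most 2 to $\sum\psi(u)$, and so do those with $u>1/\varepsilon$. At most one value lies in between. Hence $\nabla^2\overline\Psi\preceq2(1+5\varepsilon)I$.

**Step 3: Finitely many terms.** Each term of $\overline\Psi$ is a multiple of some $\mathbb E\varrho(\langle f,z\rangle)$, where $f$ is a finite mixture of nondegenerate Gaussians. Choose random vectors $f_m$, each with finitely many rational values, such that $\mathbb E\|f_m-f\|^2\to0$.

The marginals of $f$ along unit vectors have uniformly bounded densities. So for every $t>0$, any hyperplane separates $f_m$ from $f$ with probability at most $\mathbb P(\|f_m-f\|>t)+O(t)$. As $\varrho''$ has bounded variation,
$$\sup_z\mathbb E\left|\varrho''(\langle f_m,z\rangle)-\varrho''(\langle f,z\rangle)\right|\to0.$$
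Because $\varrho''$ is bounded, the Hessians $\mathbb E[\varrho''(\langle f_m,z\rangle)f_mf_m^T]$ converge uniformly in $z$.

Take $m$ large and round the probabilities to rationals. This gives a ridge sum whose Hessian is everywhere within $2\varepsilon$ of $\nabla^2\overline\Psi$ in operator norm. Both functions vanish to first order at 0, so they differ by at most $\varepsilon\|z\|^2$. Dividing the ridge sum by $1+6\varepsilon$ gives $\Psi$. $\square$

### B.2 Hiding a flat direction

We use the following result of [14], in the form stated in [15, Thm. 2.1].

**Theorem B.2** (Smooth Label Cover). *For all $\zeta,\vartheta>0$ there are integers $k,k'$, and an integer $t$ depending only on $\zeta$, for which the following problem is NP-hard. The input is a regular graph $(V,E)$ with a map $\pi_{ev}:[k]\to[k']$ for each edge $e$ and endpoint $v$, such that:*

- *every fibre of every $\pi_{ev}$ has at most $t$ elements;*
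- *for each $v$ and $i\ne j$, at most a $\vartheta$ fraction of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$;*
- *every set of $\alpha|V|$ vertices spans at least $\alpha^2|E|/2$ edges.*

*A labeling $l:V\to[k]$ satisfies $e=vw$ if $\pi_{ev}(l(v))=\pi_{ew}(l(w))$. One must distinguish the case where some labeling satisfies all edges from the case where every labeling satisfies less than a $\zeta$ fraction.*

**Lemma B.3.** *Fix $\varepsilon\in(0,1)$. Suppose we are given a perfect square $N$, a rational orthogonal $N\times N$ matrix $O$, and an even ridge sum $\Omega$ on $\mathbb R^N$ of polynomial size, with $\Omega(0)=0$ and $\nabla^2\Omega\preceq2I$. It is NP-hard to distinguish the following cases.*

*YES: Some unit vector $z_0$ has $\Omega(z_0)\le\varepsilon$ and $O^Tz_0\in\{\pm N^{-1/2}\}^N$.*

*NO: $\Omega(z)\ge(1-\varepsilon)\|z\|^2-\varepsilon$ for all $z$.*

**Proof.** Take $\tau,T$ from Lemma B.1; they do not depend on $k$. Define, in this order,
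$$\alpha=\varepsilon/T^2,\quad M=16T^2/\tau^2,\quad\zeta=\alpha^2/(4M^2),\quad t=t(\zeta),\quad\vartheta=\alpha^2/(4M^2t^4).$$
Given an instance from Theorem B.2, let $\mathcal S\subseteq(\mathbb R^k)^V$ be the subspace defined by
$$\sum_{i\in\pi_{ev}^{-1}(j)}z_v(i)=\sum_{i\in\pi_{ew}^{-1}(j)}z_w(i)\qquad(e=vw\in E,\ j\in[k']). \tag{11}$$
A labeling that satisfies all edges gives an element of $\mathcal S$ whose blocks are standard basis vectors.

**Step 1: Decoding, following [15].** Call a block *heavy* if $\|z_v\|_\infty>\tau$ and $\|z_v\|<T$. We claim that in the negative case, every $z\in\mathcal S$ has fewer than $\alpha|V|$ heavy blocks.

Suppose otherwise. For heavy $v$, let
$$I_v=\{i:|z_v(i)|\ge\tau/4\},\qquad I_v'=\{i:|z_v(i)|\ge\tau/(4t)\}.$$
Then $|I_v|\le M$ and $|I'_v|\le Mt^2$. At most $\vartheta M^2t^4|E|=\alpha^2|E|/4$ edges have a heavy endpoint $v$ at which $\pi_{ev}$ is not injective on $I_v'$. So at least $\alpha^2|E|/4$ edges have two heavy endpoints and injectivity at both.

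For such an edge $e=vw$, choose $i$ with $|z_v(i)|>\tau$, and put $j=\pi_{ev}(i)$. The left side of (11) has magnitude at least $3\tau/4$. On the right, at most one index lies in $I_w'$, and the others contribute at most $\tau/4$. Hence $\pi_{ew}^{-1}(j)$ meets $I_w$.

Label each heavy $v$ independently and uniformly from $I_v$. Each of these edges is satisfied with probability at least $M^{-2}$. Some labeling therefore satisfies at least a $\zeta$ fraction of all edges, a contradiction.

**Step 2: The ridge sum.** Replace $\mathcal S$ by the direct sum of $|V|$ copies, so that the number $m$ of blocks is a perfect square. Pad the blocks with zero coordinates until $k$ is a power of 4. Neither operation affects the bound on the fraction of heavy blocks. Let $N=km$, let $P$ project onto $\mathcal S$, and define
$$\Omega(z)=\frac1m\sum_v\Psi\left(\sqrt m\,(Pz)_v\right)+\|P^\perp z\|^2.$$
Since $k$ is a constant and $P$ is rational and computable in polynomial time, this is a ridge sum of polynomial size. Its Hessian is at most $2P+2P^\perp=2I$. Let $O$ be block diagonal, with normalized $k\times k$ Hadamard matrices as blocks.

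In the positive case, the vector of a satisfying labeling, divided by $\sqrt m$, serves as $z_0$. In the negative case, apply Lemma B.1(c) to the blocks of $\sqrt mPz$ that are not heavy. This gives $\Omega(z)\ge(1-\varepsilon)\|z\|^2-\alpha T^2$. $\square$

### B.3 Realization by logistic data

**Lemma B.4.** *Fix rationals $K_0>1$ and $\eta\in(0,1/4)$. Let*
$$g_0(A)=\|A\|^2+(\text{an affine function of }A)+\sum_{j=1}^\kappa\Omega_j(Ae_j),\qquad A\in\mathbb R^{p\times\kappa},$$
*have polynomial size, where the $\Omega_j$ are ridge sums. Suppose that $\min g_0=0$ and $\nabla^2g_0\preceq2K_0I$. Let $G_0$ be diagonal with entries in $\{0,K_0\}$. Let $\mathrm{OPT}_0$ be the value of (2) for $(g_0,G_0)$ and $d=1$.*

*In polynomial time, one can construct a positive integer $\sigma$ and a logistic SMF-W instance with $r=p-1$, $\lambda=\xi=1$, $q=\kappa$ and $\Gamma=\{I_\kappa\}$, such that*
$$2I\preceq\nabla^2g\preceq2(K_0+\eta)I,\qquad|\sigma^{-2}\mathrm{OPT}-\mathrm{OPT}_0|\le3\eta.$$
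*If $\kappa=1$, the same holds with $\Gamma=\mathbb R$.*

**Proof.** Choose a polynomially bounded integer $R_0\ge g_0(0)+K_0+1$, and put $R=2R_0$. We construct data for which $g_1(A)=\sigma^{-2}g(\sigma A)+c_0$, with a suitable constant $c_0$, satisfies
$$\nabla^2g_1\preceq2(K_0+\eta)I\ \text{ everywhere},\qquad\sup_{\|A\|\le R}|g_1-g_0|\le\eta,\qquad\|\sigma^{-2}XX^T-G_0\|_2\le\eta. \tag{12}$$
The lower bound $\nabla^2g\succeq2I$ follows from $\lambda=1$. Write $\operatorname{sp}(t)=\log(1+e^t)$. The function $\operatorname{sp}''$ is a unimodal probability density bounded by $1/4$. Hence
$$\sum_{i\in\mathbb Z}\operatorname{sp}''(t+i)\le2\qquad\text{for all }t. \tag{13}$$

**Step 1: Softplus approximation.** Let the integer $H$ bound the arguments of all ridge terms on the ball $\|A\|\le R$. For a large integer $b$, replace each $\varrho$ by
$$\widehat\varrho(t)=b^{-3}\sum_{u\in b^{-2}\mathbb Z\cap[-H,H)}\varrho''(u)\operatorname{sp}(b(t-u)).$$

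Then $\widehat\varrho''(t)$ is part of a Riemann sum, with mesh $b^{-2}$, for the nonnegative function $u\mapsto\varrho''(u)\,b\operatorname{sp}''(b(t-u))$. This function has total variation $O(b)$ and integral $\varrho''(t)+O(1/b)$. So $\widehat\varrho''\le\varrho''+O(1/b)$ on all of $\mathbb R$.

On $[-H,H]$, the function $\varrho$ equals an affine function plus $\int_{-H}^H\varrho''(u)(t-u)_+\,du$. Since $|\operatorname{sp}(bt)/b-t_+|\le1/b$, the function $\widehat\varrho$ is within $O(H/b)$ of this integral.

For each column $a$ of $A$, collect all linear parts into one term $\langle f,a\rangle$, and replace it by $2b\operatorname{sp}(\langle f,a\rangle/b)$. Up to a constant, this changes the value on the ball by $O(\|f\|^2R^2/b)$. It changes the Hessian by $O(\|f\|^2/b)$.

Take $b$ polynomially large and round the coefficients to rationals. We obtain a function of polynomial size,
$$\|A\|^2+\sum_lw_l\operatorname{sp}(\langle f_l,Ae_{j_l}\rangle+t_l),\qquad w_l\ge0.$$
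Up to a constant, it satisfies the first two bounds of (12) with $\eta/4$ in place of $\eta$.

**Step 2: Samples that create the loss.** Choose an integer $H'\ge R\max_l\|f_l\|$. For each $l$, create $\lfloor\sigma^2w_l\rfloor$ samples with label 0 and feature $f_l/\sigma$. The $i$th of them has auxiliary features $x'_{j_l}=t_l$ and $x'_c=-c(H'+i)$ for $c\ne j_l$.

At the parameter $\sigma A$, this sample has loss $\log\sum_{c=0}^\kappa e^{u_c}$, where $u_0=0$ and $u_c=\langle f_l,Ae_c\rangle+x'_c$. On the ball, this differs from $\operatorname{sp}(u_{j_l})$ by at most $\kappa e^{-i}$. Let $p_c$ be the softmax probabilities and put $e_0=0$. The Hessian in $u$ is
$$\sum_{c<c'}p_cp_{c'}(e_c-e_{c'})(e_c-e_{c'})^T,\qquad\text{and}\quad p_cp_{c'}\le\operatorname{sp}''(u_c-u_{c'}).$$

The pair $\{0,j_l\}$ contributes at most the Hessian of $\operatorname{sp}(u_{j_l})$. For any other pair, $u_c-u_{c'}$ changes by a fixed nonzero integer when $i$ increases by one. By (13), the coefficients of that pair sum over $i$ to at most 2, for every $A$.

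After division by $\sigma^2$, all errors of this step are therefore at most $\sigma^{-2}$ times a polynomial that does not depend on $\sigma$. The same is true of the contribution of these samples to $\sigma^{-2}XX^T$.

**Step 3: Samples that create $G_0$.** Fix a rational $\theta>0$ with $\theta^2\le\eta/4$. For each coordinate $j$, add $\lfloor\sigma^2(G_0)_{jj}/\theta_1^2\rfloor$ samples with label 0 and feature $\theta_1e_j$, where $\theta_1=\theta/(2\kappa)$. The $i$th of them has $x'_c=-c(\sigma R+i)$ for all $c$.

The argument of Step 2 now applies to every pair $c<c'$, and different values of $j$ involve different rows of $A$. So these samples add at most $4\kappa^2\theta_1^2I=\theta^2I$ to $\nabla^2g_1$. They add at most $p\kappa\sigma^{-2}$ to $g_1$ on the ball. They add $G_0$ to $\sigma^{-2}XX^T$, up to an error of $\sigma^{-2}$. For polynomially large $\sigma$, (12) now holds with $3\eta/4$ in place of $\eta$.

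**Step 4: Freeing $\gamma$ when $\kappa=1$.** Let $\mathcal L_0(A,\gamma)$ be the loss constructed so far, and put $S=1+\sum_i|x_i'|$. Add $3m$ samples with $x=0$ and $x'=t$, where $t$ is a rational within $1/m$ of $\log2$. Give label 1 to $2m$ of them and label 0 to the rest. Their total loss is $m\chi(t\gamma)$, where $\chi(u)=3\operatorname{sp}(u)-2u$ has a nondegenerate minimum at $\log2$. The matrix $XX^T$ is unchanged.

For every $A$, the optimal $\gamma=\gamma(A)$ satisfies $|mt\chi'(t\gamma)+2\gamma|\le S$. The expression inside the absolute value increases with $\gamma$. It is $O(1)$ at $\gamma=1$, and its slope near 1 has order $m$. So for large $m$, we have $|\gamma(A)-1|=O(S/m)$ uniformly in $A$.

The Hessian of the profile loss is a Schur complement, so it is at most $\nabla_A^2\mathcal L_0(A,\gamma(A))$. Since $\operatorname{sp}''(u+v)\le e^{|v|}\operatorname{sp}''(u)$, this is at most $e^{O(S^2/m)}\nabla^2_A\mathcal L_0(A,1)$.

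Also, $\min_\gamma\mathcal L(A,\gamma)-m\min\chi$ lies between $\mathcal L_0(A,\gamma(A))$ and $\mathcal L_0(A,t^{-1}\log2)$. Both are within $O(S^2/m)$ of $\mathcal L_0(A,1)$. A polynomially large $m$ gives (12).

**Step 5: Comparing the optima.** Let $A^\circ$ minimize $g_0$. Then $\|A^\circ\|^2\le g_0(0)$ and $\mathrm{OPT}_0\le g_0(0)+K_0$. So the ball of radius $R_0$ about $A^\circ$ lies in $\{\|A\|\le R\}$, and $g_0\ge\mathrm{OPT}_0+1$ on and outside its boundary.

By (12) and convexity, $g_1\ge\mathrm{OPT}_0+1-\eta$ outside this ball. Hence $|\min g_1|\le\eta$. Inside the ball, the costs $g_1-\min g_1+\langle\sigma^{-2}XX^T,Q\rangle$ and $g_0+\langle G_0,Q\rangle$ differ by at most $3\eta$, because $Q$ has rank one. Outside it, both exceed $\mathrm{OPT}_0$. This proves the lemma. $\square$

### B.4 The hard instances

**Proof of Theorem 4.1 and Theorem 4.2(i).** Choose a rational $K_0\in(1,K)$ with $C(K_0)>c$. Take $\Omega$ from Lemma B.3, and put $p=N+1$. For $a=(x,z)\in\mathbb R\times\mathbb R^N$, define
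$$g_0(a)=K_0(x-1)^2+\|z\|^2+(K_0-1)K_0^2\,\Omega(z/K_0),\qquad G_0=\operatorname{diag}(0,K_0I_N).$$
These satisfy the hypotheses of Lemma B.4. For a fixed $\kappa>1$, let $a$ be the first column of $A$, and add the squared norms of the other columns to $g_0$. This does not change $\mathrm{OPT}_0$.

*YES case.* Put
$$x=\frac{\sqrt{K_0}}{1+\sqrt{K_0}},\qquad t=\frac{K_0^{3/4}}{1+\sqrt{K_0}},\qquad a=(x,tz_0).$$
Let $Q$ project onto the vector $(t,-xz_0)$, so that $Qa=0$. Then
$$K_0(x-1)^2+t^2=\frac{K_0}{1+\sqrt{K_0}},\qquad\langle G_0,Q\rangle=\frac{K_0x^2}{x^2+t^2}=\frac{K_0}{1+\sqrt{K_0}}.$$
Since $t\le K_0$, convexity gives $\Omega(tz_0/K_0)\le\varepsilon$. Hence
$$\mathrm{OPT}_0\le K_0/C(K_0)+K_0^3\varepsilon.$$

*NO case.* Here $g_0(a)\ge(1-\varepsilon)K_0\|a-e_1\|^2-K_0^3\varepsilon$. If $Q=ww^T$ for a unit vector $w\perp a$, then $\|a-e_1\|^2\ge w_1^2$ and $\langle G_0,Q\rangle=K_0(1-w_1^2)$. Hence
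$$\mathrm{OPT}_0\ge K_0-2K_0^3\varepsilon.$$

Apply Lemma B.4 with $\eta<K-K_0$. For small constants $\varepsilon$ and $\eta$, the resulting bounds on OPT in the two cases differ by a constant factor greater than $c$. The excess loss of a proposed solution can be computed to any inverse-polynomial accuracy by convex minimization. So a $c$-approximation decides the problem in Lemma B.3.

When $\Gamma$ is a single point, the Hessian of $F$ in $(A,B)$ is block diagonal, with blocks $\nabla^2g$ and $2I$. This gives the stated bounds on it. $\square$

**Proof of Theorem 4.2(ii).** Choose a rational $K_0\in(c,K)$. Take $\Omega$ and $O$ from Lemma B.3. Put $p=\kappa=N$ and $G_0=0$, and define
$$g_0(A)=\|A-O\|^2+\frac{K_0-1}N\sum_{j=1}^N\Omega\left(\sqrt N(A-O)e_j\right).$$

In the YES case, $A=(I-z_0z_0^T)O$ is singular, and $\sqrt N(A-O)e_j=\pm z_0$ for every $j$. So $\mathrm{OPT}_0\le1+K_0\varepsilon$.

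In the NO case, every singular $A$ has $\|A-O\|\ge1$. So $\mathrm{OPT}_0\ge K_0(1-2\varepsilon)$.

Lemma B.4 completes the proof as before. $\square$
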